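# Best Linear Unbiased Estimate from Privatized Contingency Tables with Unequal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private release often reports overlapping contingency tables, each with its own noise. The SEA BLUE algorithm of Awan et al. (2024) reconciles such tables efficiently, but it is guaranteed to return the best linear unbiased estimate (BLUE) only when the counts within each table share one variance. We remove this assumption. Consider $n$ noisy counts, in tables of bounded order, subject to $p$ independent self-consistency constraints. Let $\kappa$ be the largest ratio of mean to minimum variance within a table. Our algorithm 1) is exactly linear, unbiased, and self-consistent, 2) attains the covariance of the BLUE up to a factor $1+\epsilon$, at a cost logarithmic in $1/\epsilon$, 3) uses $\widetilde O(n+p\min\{\sqrt\kappa,p\})$ operations, and 4) extends to locally correlated noise and geographic hierarchies. For $k$ variables with $I$ levels each, the runtime is nearly linear whenever $\kappa\le I^2$. We also prove that for every $k\ge3$, neither the runtime exponent nor this threshold can be improved unless conjugate gradient can be beaten by a polynomial factor on general sparse linear systems.

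## 1 Introduction

Differential privacy (DP) protects individuals by randomizing published statistics (Dwork et al., 2006). In releases such as the 2020 U.S. Census, noise is added separately to a detailed table and to many of its margins. The published tables therefore disagree with one another, and none of them uses all the available information. Both problems are resolved by the best linear unbiased estimate (BLUE), but computing it by a general matrix projection is too costly for large tables.

Awan et al. (2024, Theorem 15) proved that their SEA BLUE algorithm computes the BLUE when the noise is uncorrelated and its variance is constant within each table. The second condition fails, for example, when counties receive different privacy budgets. SEA BLUE can then be arbitrarily far from optimal. Its authors ask whether unequal variances, dependent noise, and several levels of geography can be handled efficiently.

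We answer these questions with an algorithm called DEEP BLUE, for Dynamic Evaluation of an Equal-variance Projection. It turns the projection computed by SEA BLUE into a data structure with constant-time updates and queries, and uses this structure to correct for the unequal variances. The procedure:

1. is linear, unbiased, and self-consistent for every outcome of its internal randomness,
2. matches the variance of the BLUE, to any requested precision, for all linear functions of the counts simultaneously,
3. takes $\widetilde O(n+p\min\{\sqrt\kappa,p\})$ operations, however much the variances differ *between* tables, and
4. returns the SEA BLUE estimate when the assumptions of SEA BLUE hold.

We then show that this is the right runtime. A linear system with $N$ unknowns, boundedly many nonzeros per row and column, and condition number $\gamma$ can be encoded in the variances of a $k$-way table and its margins, with $p=\widetilde O(N)$ and $\kappa=\widetilde O(\gamma^2)$. Under this encoding, the term $p\min\{\sqrt\kappa,p\}$ becomes $N\min\{\gamma,N\}$, which is the cost of conjugate gradient. All proofs are in the appendix.

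### 1.1 Related Work

Least-squares processing of redundant DP counts was developed for trees by Hay et al. (2010) and for data cubes by Ding et al. (2011). Xiao et al. (2023) and Mullins et al. (2024) reconstruct margins through the analysis-of-variance decomposition, which also underlies our Lemma 2. These methods rely on noise that treats the cells of a table symmetrically.

Cumings-Menon and Zhuravlev (2024) compute the BLUE over a geographic tree, using dense linear algebra within each geography. Ghazi et al. (2026) add equality constraints and compress the matrices along symmetrically measured variables. This compression is unavailable when the variances depend on every variable. Both methods accept more general queries than the marginal tables considered here.

Our outer scheme follows the sparse regression algorithm of Agarwal et al. (2020). It combines leverage score estimation (Spielman and Srivastava, 2011), gradual removal of a regularizer (Li et al., 2013), randomized coordinate descent (Leventhal and Lewis, 2010), and acceleration through regularized subproblems (Frostig et al., 2015). For a complete set of tables with comparable numbers of levels and comparable noise scales, their method could be run directly on the Lagrange multipliers of the constraints. In general, its bound depends on the variance ratios between tables. Measuring everything relative to the SEA BLUE projection removes this dependence but destroys sparsity, and our data structure overcomes that loss.

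De Loera and Onn (2006) encode arbitrary linear programs in three-way tables. Kyng and Zhang (2017) and Ding et al. (2022) reduce general linear systems to structured ones, and we borrow their use of binary expansions. These reductions allow polynomial growth in the size or the condition number. A matching lower bound can lose only subpolynomial factors in both $p$ and $\kappa$, which requires a different embedding. Ours is in the spirit of randomized routing (Valiant, 1982).

## 2 Background and Notation

### 2.1 Linear Algebra and Probability

We write $\mathrm{Id}$ for the identity, $M^+$ for the pseudoinverse, $\preceq$ for the positive semidefinite order, and $\|x\|_M^2=x^\top Mx$. Other norms are Euclidean or spectral. Runtime counts exact arithmetic operations, table look-ups, and random draws. The notation $\widetilde O$ hides factors polylogarithmic in the problem size, $\kappa$, $\gamma$, $1/\epsilon$, and $1/\delta$. We use two published results.

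**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $X_i$ be independent positive semidefinite $p\times p$ matrices with $\|X_i\|\le\beta$ and $\sum_i\mathbb EX_i=\mathrm{Id}$. Then all eigenvalues of $\sum_iX_i$ lie in $[1/2,3/2]$ with probability at least $1-2pe^{-1/(10\beta)}$.

**Algorithmic local lemma** (Moser and Tardos, 2010, Theorem 1.2, with weights $2\Pr(E)$). Consider finitely many bad events determined by independent variables. Suppose that for each bad event, the probabilities of the bad events sharing a variable with it, itself included, sum to at most $1/4$. Repeatedly redrawing the variables of an occurring bad event then eliminates all bad events, after at most $4\sum_E\Pr(E)$ redraws in expectation.

### 2.2 Contingency Table Notation

We follow the notation of Awan et al. (2024). Let $\mathcal A$ be a set of variables, where $A\in\mathcal A$ has $|A|$ levels. For $S\subset\mathcal A$, the margin $Y^S$ has entries $Y^S_v$ indexed by $v\in V^S$, and $v[U]$ is the restriction of $v$ to $U\subset S$.

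The observed tables form a family $\mathcal O$. We stack their true counts in $Y\in\mathbb R^n$ and their noisy counts in $\widetilde Y\in\mathbb R^n$. Each observed table involves at most $d$ variables. We treat $d$ as a constant, while the total number of variables and their numbers of levels are unrestricted.

A vector in $\mathbb R^n$ is *self-consistent* if it lists the margins of a single real-valued table. These vectors form a subspace $\mathcal L$, and
$$p=n-\dim\mathcal L$$
is the number of independent constraints. We assume $p\ge1$, since otherwise there is nothing to reconcile.

The *complete design* consists of all $2^k$ tables on $k$ variables with $I$ levels each. It has $n=(I+1)^k$ and $p=(I+1)^k-I^k=\Theta(I^{k-1})$.

## 3 Problem Setup and Theoretical BLUE

The true counts are fixed, and the noise is $\widetilde Y-Y$. The optimality of SEA BLUE rests on three assumptions.

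- **(A1)** The noise has mean zero and a known positive definite covariance $\Sigma$.
- **(A2)** $\Sigma$ is diagonal.
- **(A3)** The diagonal of $\Sigma$ is constant on each table.

We keep (A1), drop (A3), and weaken (A2).

- **(A2′) [Local noise]** We are given a decomposition $\Sigma=\Sigma_0+\sum_{a=1}^q\phi_a\phi_a^\top$. The matrix $\Sigma_0$ is diagonal and equals a *baseline* $\tau_S>0$ on table $S$. For a constant $s\ge1$, we have $q\le sn$, and each $\phi_a$ has at most $s$ nonzero entries.

Under (A1) and (A2), this holds with $s=1$ and $\tau_S=\min_v\operatorname{Var}(\widetilde Y^S_v)$. We always use these baselines for uncorrelated noise. Assumption (A2′) also covers noise that is correlated within disjoint blocks of bounded size, even when the blocks cross tables. We measure the departure from (A3) by
$$\kappa=\max_{S\in\mathcal O}\ \frac1{|V^S|}\sum_{v\in V^S}\frac{\operatorname{Var}(\widetilde Y^S_v)}{\tau_S}.$$

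By the Gauss–Markov theorem, the BLUE $Y^\star$ minimizes $\|\widetilde Y-y\|_{\Sigma^{-1}}$ over $y\in\mathcal L$. We rescale by the baselines, setting
$$x=\Sigma_0^{-1/2}\widetilde Y,\qquad f_a=\Sigma_0^{-1/2}\phi_a,\qquad W=\mathrm{Id}+\sum_af_af_a^\top .$$
Let $\Pi$ be the orthogonal projection onto $\Sigma_0^{-1/2}\mathcal L$. In these coordinates, $\Pi$ is SEA BLUE run with the baseline variances. Put $R=\mathrm{Id}-\Pi$ and $M=RWR$. The range $\mathcal R$ of $R$ has dimension $p$, and $M$ is positive definite on $\mathcal R$.

**Lemma 1.** *Assume (A1) and (A2′).*

1. *With $u^\star=M^+x$, we have $\Sigma_0^{-1/2}Y^\star=x-Wu^\star$.*
2. *A linear, unbiased, self-consistent estimator $\hat Y$ satisfies $\operatorname{Cov}(\hat Y)\preceq(1+\epsilon)\operatorname{Cov}(Y^\star)$ if and only if*
$$\|\hat Y-Y^\star\|^2_{\Sigma^{-1}}\le\epsilon\,\|\widetilde Y-Y^\star\|^2_{\Sigma^{-1}}\quad\text{for every }\widetilde Y\in\mathbb R^n.\tag{1}$$

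**Example (Running Toy Example).** Awan et al. (2024, Example 13) observe the tables $\{A\}$ and $\{A,B\}$ on two binary variables. The counts $(\widetilde Y^A_i,\widetilde Y^{A,B}_{i,1},\widetilde Y^{A,B}_{i,2})$ have variances $(1,11,11)$ for $i=1$ and $(11,1,1)$ for $i=2$. Here $n=6$, $p=2$, and $\kappa=6$. The space $\mathcal R$ has one basis vector $(1,-1,-1)/\sqrt3$ for each $i$, and in this basis $M=\operatorname{diag}(23/3,13/3)$. SEA BLUE estimates the total with variance $8$, whereas the BLUE has variance $22/23+22/13\approx2.65$.

## 4 Scalable Algorithm for Unequal Variances

By Lemma 1, it suffices to solve a linear system in $M$. Section 4.1 gives fast access to $R$. Section 4.2 uses it in a *sampling step*, which approximates $M^+$ without looking at the data. Section 4.3 applies this approximation to the data in a *correction pass*.

### 4.1 Dynamic Projection

Let $a_S=1/(\sqrt{\tau_S}\,|V^S|)$. For each subset $U$ of an observed table, let
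$$\rho_U=\sum_{S\in\mathcal O:\,S\supset U}\frac1{\tau_S|V^S|}.$$

**Lemma 2.** *The entries of $\Pi$ are*
$$\Pi_{(S,v),(T,w)}=a_Sa_T\sum_{U\subset S\cap T}\frac1{\rho_U}\prod_{A\in U}\big(|A|\,\mathbf 1\{v_A=w_A\}-1\big).\tag{2}$$
*Consequently,*

1. *the diagonal of $R$ is constant on each table, and $\operatorname{tr}M\le sp\kappa$;*
2. *after $O(n)$ preparation, one can maintain a vector $z\in\mathbb R^n$ so that changing an entry of $z$ and reading an entry of $Rz$ each take $O(1)$ operations.*

Part 1 explains why the mean variance matters, rather than the maximum. In the toy example it is an equality, as $\operatorname{tr}M=12=p\kappa$. Part 2 lets us work on a few counts without revisiting the others. In particular, the next lemma has no term proportional to $n$.

**Lemma 3.** *Let $G$ be an $n\times m$ matrix with at most $s$ nonzeros per column, and let $H=\mathrm{Id}+G^\top RG$. Given $\lambda\ge1$ and $\eta,\delta\in(0,1/2)$, one can draw a symmetric linear operator $Z$ whose construction and application each cost*
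$$O\big(m\min\{\sqrt\lambda,p\}\operatorname{polylog}(m/(\eta\delta))\big).$$
*If $\operatorname{tr}(G^\top RG)\le m\lambda$, then $(1-\eta)H^{-1}\preceq Z\preceq(1+\eta)H^{-1}$ with probability at least $1-\delta$.*

### 4.2 Sampling Step

We replace the vectors $f_a$ by a reweighted sample of size $\widetilde O(p)$. The right sampling probabilities depend on $M^+$, so we introduce the excess variance gradually. Let $J=\lceil\log_2(n\kappa)\rceil$, and for $0\le j\le J$ set
$$\theta_j=2^{j-J},\qquad W_j=\mathrm{Id}+\theta_j\sum_af_af_a^\top,\qquad M_j=RW_jR.$$

> **Algorithm 1: Sampling Step**
>
> Set $r=\lceil c_0\log(nJ/\delta)\rceil$ for a sufficiently large constant $c_0$. Set $m=pr$, and let $G_0$ be the $n\times m$ zero matrix. For $j=0,\dots,J$:
>
> 1. Draw $Z_j$ by applying Lemma 3 to $G_j$, with $\lambda=2s\kappa$, $\eta=1/(6sp\kappa)$, and failure probability $\delta/(3J+3)$.
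> 2. Define the operator $B_j=R-RG_jZ_jG_j^\top R$. If $j=J$, return $B=B_J$.
> 3. Draw independent $\zeta_1,\dots,\zeta_r\sim\mathcal N(0,W_j)$. Choose probabilities $\pi_a$ proportional to $\sum_i(f_a^\top B_j\zeta_i)^2$.
> 4. Draw the $m$ columns of $G_{j+1}$ independently, each equal to $\sqrt{\theta_{j+1}/(m\pi_a)}\,f_a$ with probability $\pi_a$. If all the sums in line 3 vanish, set $G_{j+1}=0$.

**Lemma 4.** *With probability at least $1-\delta$, Algorithm 1 returns $B$ with $\frac12M^+\preceq B\preceq\frac52M^+$. Running the algorithm and applying $B$ to a vector each cost $\widetilde O(n+p\min\{\sqrt\kappa,p\})$.*

### 4.3 Correction Pass

> **Algorithm 2: Correction Pass**
>
> 1. Set $x=\Sigma_0^{-1/2}\widetilde Y$ and $u=0$.
> 2. Repeat $\lceil2\ln(n\kappa/\epsilon)\rceil$ times: $u\leftarrow u+\frac23B(x-Wu)$.
> 3. Return $\hat Y=\Sigma_0^{1/2}\,\Pi(x-Wu)$.

DEEP BLUE consists of Algorithm 1 followed by Algorithm 2. In our main result, expectations and covariances refer to the privacy noise, with the draws of Algorithm 1 held fixed.

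**Theorem 5 (Optimality of DEEP BLUE).** *Assume (A1) and (A2′), and let $\epsilon,\delta\in(0,1)$.*

1. *For every outcome of Algorithm 1, $\hat Y$ is linear in $\widetilde Y$, unbiased, and self-consistent.*
2. *With probability at least $1-\delta$ over Algorithm 1, inequality (1) holds and*
$$\operatorname{Cov}(Y^\star)\preceq\operatorname{Cov}(\hat Y)\preceq(1+\epsilon)\operatorname{Cov}(Y^\star).$$
3. *The procedure takes $\widetilde O(n+p\min\{\sqrt\kappa,p\})$ operations and $\widetilde O(n)$ memory.*

*If (A2) and (A3) hold, then $\hat Y=Y^\star$ exactly.*

Margins of the observed tables are obtained by summation and inherit these guarantees. By part 1, the Monte Carlo confidence intervals of Awan et al. (2024) remain valid, provided the same $B$ is used in every replicate.

### 4.4 Comparison of Complexity

Table 1 compares methods that reach the BLUE under (A1) and (A2), exactly or to arbitrary precision. Here $\kappa_{\max}\ge\kappa$ is the largest ratio of maximum to minimum variance within a table. The last column takes the complete design with $k=3$ and $\kappa_{\max}=I^2$.

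| Method | Operations | Example |
|---|---|---|
| Matrix projection, as analyzed by Awan et al. (2024) | $O(np+p^{2.373})$ | $n^{5/3}$ |
| Conjugate gradient preconditioned by SEA BLUE | $\widetilde O(n\sqrt{\kappa_{\max}})$ | $n^{4/3}$ |
| DEEP BLUE | $\widetilde O(n+p\min\{\sqrt\kappa,p\})$ | $n$ |

*Table 1: Runtime bounds without (A3). The last column omits logarithms.*

DEEP BLUE is nearly linear whenever $\kappa\le(n/p)^2$. For the complete design with $k$ fixed, this threshold has order $I^2$.

### 4.5 Geographic Hierarchies

Suppose that the geographies form a rooted tree of bounded depth, and that the true table of a parent is the sum of its children's tables. Geography $g$ has its own observed family $\mathcal O_g$. We assume that any set of variables observed somewhere is contained in an observed table at every leaf. A "table" now means a pair $(g,S)$ with its own baseline $\tau_{g,S}$, and self-consistency includes the geographic sums.

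**Corollary 6.** *Theorem 5 holds in this setting. If the noise is uncorrelated and its variance is constant on each pair $(g,S)$, then the exact BLUE can be computed deterministically in $O(n)$ operations.*

Thus, differences in privacy budget between geographies do not affect the runtime.

## 5 Optimality of the Runtime

Call an algorithm a *2-approximate solver* if, given $\Sigma$ and any $\widetilde Y\in\mathbb R^n$, it returns $\hat Y\in\mathcal L$ with
$$\|\widetilde Y-\hat Y\|^2_{\Sigma^{-1}}\le2\,\|\widetilde Y-Y^\star\|^2_{\Sigma^{-1}}.$$
By Lemma 1 and the Pythagorean theorem, this includes every linear, unbiased, self-consistent estimator whose covariance is at most twice that of the BLUE. The following reduction is unconditional.

**Theorem 7.** *Fix $k\ge3$. Let $C$ be a real $N\times N$ matrix with at most $D$ nonzeros in each row and column, $\|C\|\le1$, and $\|C^{-1}\|\le\gamma$, where $D,\gamma\ge2$. There is a number $\Lambda=(D\log_2\gamma)^{O(1)}$ such that the following holds for every integer $I\ge16k^2\Lambda^2N^{1/(k-1)}$.*

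*In expected time $O(I^k)$, one can assign variances to the complete design that satisfy (A1) and (A2) and have $\kappa=O(\Lambda^4\gamma^2)$. For any $c\in\mathbb R^N$ and $\epsilon\in(0,1)$, a vector $y$ with $\|Cy-c\|\le\epsilon\|c\|$ can then be found using $\lceil\log_2(1/\epsilon)\rceil$ calls to a 2-approximate solver for these variances, and $O(I^k)$ further operations per call.*

For bounded $D$, conjugate gradient on the normal equations solves $Cy=c$ in $\widetilde O(N\min\{\gamma,N\})$ operations. We know of no polynomially faster general method, which motivates the following hypothesis.

- **(H)** There are no constants $0<a\le1$ and $\eta>0$ for which all such systems with bounded $D$ and $\gamma=N^a$ can be solved to relative residual $1/N$ in $O(N^{1+a-\eta})$ expected operations.

Hypothesis (H) is unproved. Kyng et al. (2020) use related hypotheses, and Dereziński et al. (2026) prove that conjugate gradient is optimal among algorithms that access a general matrix only through matrix–vector products.

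**Corollary 8.** *Fix $k\ge3$ and $b\ge0$. Consider the complete design under (A1) and (A2), with $\kappa\le I^b$. DEEP BLUE takes $\widetilde O(I^{e(k,b)})$ operations, where*
$$e(k,b)=\max\big\{k,\ k-1+\min\{b/2,\,k-1\}\big\}.$$
*Under (H), no 2-approximate solver has a smaller exponent. In particular, under (H), nearly linear time is possible exactly when $b\le2$.*

**Remark.** The case $k=2$ is different. There, up to signs, the constraints form the incidence matrix of a graph, so Laplacian solvers apply (Spielman and Teng, 2014).

## 6 Discussion and Future Work

Equal variances are not needed for efficient, optimal processing of privatized tables. Dropping that assumption adds the term $p\min\{\sqrt\kappa,p\}$ to the runtime, and Theorem 7 ties this term to the cost of general sparse linear algebra.

Several limitations remain. Our bounds assume exact arithmetic, and we have not run experiments. The constant in Lemma 2 grows roughly like $3^d$, so the method is intended for tables of moderate order. We do not treat binned variables or exact invariants. An entire invariant table can be approximated by a tiny baseline at no extra cost. Scattered near-exact counts instead inflate $\kappa$, leaving the bound $\widetilde O(n+p^2)$. It would be useful to identify patterns of such counts that permit nearly linear time.

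## Appendix: Proofs and Technical Details

### Proof of Lemma 1

1) We have $R(x-Wu^\star)=Rx-Mu^\star=0$, so $x-Wu^\star$ lies in $\Sigma_0^{-1/2}\mathcal L$. The residual $Wu^\star$ is $W^{-1}$-orthogonal to this space because $u^\star\in\mathcal R$. These two facts characterize the least-squares solution.

2) Multiply all vectors by $\Sigma^{-1/2}$. The noise then has identity covariance, and the BLUE is an orthogonal projection $P$. Write the other estimator as $P+E$. Self-consistency gives $E=PE$, and unbiasedness gives $EP=0$. Its covariance is therefore $P+EE^\top$.

Since $E=PE$, this covariance is at most $(1+\epsilon)P$ exactly when $\|E\|^2\le\epsilon$. Since $E=E(\mathrm{Id}-P)$, the same condition is equivalent to (1). ∎

### Proof of Lemma 2

For each variable $A$, choose a basis $\chi_0\equiv1,\chi_1,\dots,\chi_{|A|-1}$ of functions on its levels, orthonormal under the uniform distribution. Then
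$$\sum_{i\ge1}\chi_i(v_A)\chi_i(w_A)=|A|\,\mathbf 1\{v_A=w_A\}-1.$$
Products of one such function per variable form a basis for all detailed tables. Let $\chi$ be such a product, and call the set $U$ of variables with a nonconstant factor its *support*. The $S$-margin of $\chi$ is $(|V^{\mathcal A}|/|V^S|)\chi$ if $U\subset S$, and zero otherwise.

Hence $\Sigma_0^{-1/2}\mathcal L$ is spanned by the vectors
$$\psi_\chi(S,v)=a_S\,\chi(v)\,\mathbf 1\{U\subset S\}.$$
These are mutually orthogonal, and $\|\psi_\chi\|^2=\rho_U$. Summing $\psi_\chi\psi_\chi^\top/\rho_U$ over the nonzero ones gives (2).

1) When $(T,w)=(S,v)$, formula (2) does not depend on $v$. By the triangle and Cauchy–Schwarz inequalities, a vector $f$ with at most $s$ nonzeros satisfies $\|Rf\|^2\le s\sum_if_i^2R_{ii}$. Therefore
$$\operatorname{tr}M=\operatorname{tr}R+\sum_a\|Rf_a\|^2\le s\sum_iR_{ii}W_{ii}\le s\kappa\sum_iR_{ii}=sp\kappa.$$
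The second inequality holds because, on each table, $R_{ii}$ is constant and $W_{ii}$ has mean at most $\kappa$.

2) For all $U'\subset U$ contained in an observed table, and all $u\in V^{U'}$, store the running sum
$$Q(U,U',u)=\sum_{T\in\mathcal O:\,T\supset U}\ \sum_{w\in V^T:\,w[U']=u}a_Tz^T_w.$$
Each entry of $z$ appears in at most $3^d$ sums. Expanding the product in (2) gives
$$(\Pi z)^S_v=a_S\sum_{U'\subset U\subset S}(-1)^{|U\setminus U'|}\,\frac{|V^{U'}|}{\rho_U}\,Q(U,U',v[U']),$$
which has at most $3^d$ terms. There are at most $3^dn$ sums. They and the numbers $\rho_U$ can be initialized in $O(n)$ operations. ∎

### Proof of Lemma 3

We maintain $Gz$ in the structure of Lemma 2, and reset it after use by undoing the updates. Changing one coordinate of $z$ and reading one coordinate of $G^\top RGz$ each cost $O(1)$. Thus, the diagonal of $H$ and a product with $H$ each cost $O(m)$.

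The matrix $H$ has at most $p+1$ distinct eigenvalues, so conjugate gradient applies $H^{-1}$ exactly in $O(mp)$ operations. If $p\le\sqrt\lambda$, take $Z=H^{-1}$.

Otherwise, let $H_\lambda=\lambda\,\mathrm{Id}+G^\top RG$, so that $H\preceq H_\lambda\preceq\lambda H$. Draw $\ell=\lceil2m\ln(2m/\delta)\rceil$ independent indices $i_1,\dots,i_\ell$, with probabilities proportional to the diagonal of $H_\lambda$. Given $y$, start from $z=0$ and perform the updates
$$z_i\leftarrow z_i+\frac{(y-H_\lambda z)_i}{(H_\lambda)_{ii}}$$
in the order $i_1,\dots,i_\ell,i_\ell,\dots,i_1$. Call the result $Z'y$. Computing it costs $O(\ell)$.

An update at $i$ multiplies the error $H_\lambda^{-1}y-z$ by the $H_\lambda$-orthogonal projection $P_i$ whose kernel is the $i$th coordinate axis. Let $P=P_{i_\ell}\cdots P_{i_1}$, and let $P^*$ be its adjoint in this inner product. Then
$$Z'=(\mathrm{Id}-P^*P)H_\lambda^{-1},$$
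which is symmetric.

Suppose that the trace condition holds, so $\operatorname{tr}H_\lambda\le2m\lambda$. Since $H_\lambda\succeq\lambda\,\mathrm{Id}$, every $z$ satisfies
$$\mathbb E\|P_iz\|^2_{H_\lambda}=\|z\|^2_{H_\lambda}-\frac{\|H_\lambda z\|^2}{\operatorname{tr}H_\lambda}\le\Big(1-\frac1{2m}\Big)\|z\|^2_{H_\lambda}.$$
Iterating and summing over an $H_\lambda$-orthonormal basis gives $\mathbb E\operatorname{tr}(P^*P)\le me^{-\ell/(2m)}\le\delta/2$. By Markov's inequality, all eigenvalues of $P^*P$ lie in $[0,1/2]$ with probability at least $1-\delta$. In that event, the eigenvalues of $Z'H$ lie in $[1/(2\lambda),1]$.

Rescaling a Chebyshev polynomial gives a polynomial $h$ of degree $O(\sqrt\lambda\log(1/\eta))$ with $|1-t\,h(t)|\le\eta$ on this interval. Set $Z=h(Z'H)Z'$. This operator is symmetric, and on the event above the eigenvalues of $ZH$ lie in $[1-\eta,1+\eta]$. The Chebyshev recurrence applies $Z$ using $O(\sqrt\lambda\log(1/\eta))$ products with $Z'$ and $H$. ∎

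### Proof of Lemma 4

All matrix inequalities below are on $\mathcal R$. Write $\widetilde M_j=R+RG_jG_j^\top R$. We prove by induction that, outside events of total probability $\delta$,
$$\tfrac12M_j\preceq\widetilde M_j\preceq\tfrac32M_j.\tag{3}$$
Since $\|W\|\le\operatorname{tr}W\le n\kappa\le2^J$, we have $R\preceq M_0\preceq2R$. This gives (3) for $j=0$. Now assume (3) for $j$.

*Accuracy of $B_j$.* By Lemma 2, $\operatorname{tr}\widetilde M_j\le\frac32sp\kappa\le m\lambda$, so the trace condition of Lemma 3 holds. With $H=\mathrm{Id}+G_j^\top RG_j$, the Woodbury identity gives
$$\widetilde M_j^+=R-RG_jH^{-1}G_j^\top R.$$
In particular, $RG_jH^{-1}G_j^\top R\preceq R$. If $Z_j$ meets its guarantee, then $B_j-\widetilde M_j^+$ lies between $-\eta R$ and $\eta R$. Moreover, $\eta R\preceq\eta\|\widetilde M_j\|\widetilde M_j^+\preceq\frac14\widetilde M_j^+$. Together with (3), this gives
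$$\tfrac12M_j^+\preceq B_j\preceq\tfrac52M_j^+.\tag{4}$$

*Accuracy of the probabilities.* The variable $f_a^\top B_j\zeta_i$ is centered normal with variance $f_a^\top B_jM_jB_jf_a$. By (4), this variance is between $1/4$ and $25/4$ times $f_a^\top M_j^+f_a$.

For large $c_0$, chi-squared tail bounds show that, with probability at least $1-\delta/(3J+3)$, each of the $q$ empirical mean squares is within a factor $2$ of its expectation. Since $M_j\preceq M_{j+1}\preceq2M_j$, each is then between $1/8$ and $25$ times $f_a^\top M_{j+1}^+f_a$.

If they all vanish, then $Rf_a=0$ for every $a$, and (3) is immediate for $j+1$. Otherwise, let $\ell_a=\theta_{j+1}f_a^\top M_{j+1}^+f_a$. We have $\sum_a\ell_a=\operatorname{tr}\big(M_{j+1}^+(M_{j+1}-R)\big)\le p$, and hence
$$\pi_a\ge\frac{\ell_a}{200p}.$$

*Accuracy of the sample.* For the $i$th column $g_i$ of $G_{j+1}$, put
$$X_i=(M_{j+1}^+)^{1/2}\big(R/m+g_ig_i^\top\big)(M_{j+1}^+)^{1/2}.$$
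Any index with $\pi_a=0$ has $Rf_a=0$, so $\sum_i\mathbb EX_i$ is the identity on $\mathcal R$. Also $\|X_i\|\le(1+200p)/m\le201/r$. For large $c_0$, the matrix Chernoff bound gives (3) for $j+1$ with failure probability at most $\delta/(3J+3)$.

A union bound completes the induction, and (4) at $j=J$ is the claimed inequality.

*Cost.* Applying $B_j$ takes $O(n+m)$ operations and one application of $Z_j$. A draw from $\mathcal N(0,W_j)$ takes $O(n)$ operations, by adding independent normal multiples of the $f_a$ to a standard normal vector. There are $O(Jr)$ such draws and applications. Since $m=\widetilde O(p)$ and $\lambda=O(\kappa)$, Lemma 3 gives the stated cost. ∎

### Proof of Theorem 5

1) The operator $B$ is linear, is drawn independently of the data, and always satisfies $B=RBR$. Thus $u$ is a linear function of $Rx$ with values in $\mathcal R$, and $\hat Y$ is linear in $\widetilde Y$. The final application of $\Pi$ makes $\hat Y$ self-consistent. On the input $Y\in\mathcal L$ we have $Rx=0$, so $u=0$ and the output is $Y$. Unbiasedness follows by linearity.

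2) Suppose that $B$ meets the guarantee of Lemma 4. Since $Rx=Mu^\star$, each iteration multiplies $u-u^\star$ by $\mathrm{Id}-\frac23BM$. On $\mathcal R$, this operator is self-adjoint in the $M$ inner product, with eigenvalues in $[-2/3,2/3]$. At termination, therefore,
$$\|u-u^\star\|_M^2\le\frac{\epsilon}{n\kappa}\|u^\star\|_M^2.$$
By Lemma 1, $\Sigma_0^{-1/2}(\hat Y-Y^\star)=\Pi W(u^\star-u)$. Using $\mathrm{Id}\preceq W\preceq n\kappa\,\mathrm{Id}$, we obtain
$$\|\hat Y-Y^\star\|^2_{\Sigma^{-1}}\le\|W(u-u^\star)\|^2\le n\kappa\,\|u-u^\star\|_M^2\le\epsilon\|u^\star\|_M^2.$$
Finally, $\|u^\star\|_M^2=\|Wu^\star\|^2_{W^{-1}}=\|\widetilde Y-Y^\star\|^2_{\Sigma^{-1}}$. This proves (1). Lemma 1 gives the upper covariance bound, and the Gauss–Markov theorem gives the lower one.

3) The correction pass makes $O(\log(n\kappa/\epsilon))$ applications of $B$ and $W$, so the runtime follows from Lemma 4. We store only the running sums, the sampled columns and indices, and polylogarithmically many vectors of length $O(n+m)$.

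Under (A2) and (A3), $W=\mathrm{Id}$. Since $\Pi u=0$, the output is $\Sigma_0^{1/2}\Pi x=Y^\star$. ∎

### Proof of Corollary 6

The proof of Theorem 5 uses the structure of the tables only through parts 1 and 2 of Lemma 2. We verify these two parts. The exact $O(n)$ algorithm is then a single application of $\Pi$.

Fix a subset $U$ of an observed table, and put
$$\rho_g=\sum_{S\in\mathcal O_g:\,S\supset U}\frac1{\tau_{g,S}|V^S|}.$$
This is positive at every leaf. Call $y=(y_g)$ *additive* if each parent's entry is the sum of its children's entries. Each basis function $\chi$ with support $U$ now contributes the vectors
$$(g,S,v)\mapsto a_{g,S}\,\chi(v)\,\mathbf 1\{U\subset S\}\,y_g,\qquad y\text{ additive},$$
where $a_{g,S}=1/(\sqrt{\tau_{g,S}}\,|V^S|)$. Such a vector has squared norm $\sum_g\rho_gy_g^2$, and different $\chi$ give orthogonal subspaces.

Thus (2) holds with $1/\rho_U$ replaced by $\Gamma_U(g,g')$, where $\Gamma_U$ is the covariance of the Gaussian distribution on additive vectors with density proportional to $\exp(-\frac12\sum_g\rho_gy_g^2)$. Part 1 follows as before.

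To compute $\Gamma_U$, set $\nu_g=1/\rho_g$ at leaves. At other nodes, set $\bar\nu_g=\sum_{c\text{ child of }g}\nu_c$ and $1/\nu_g=\rho_g+1/\bar\nu_g$. By induction, integrating the factors in the subtree of $g$, with $y_g$ fixed, leaves a multiple of $\exp(-y_g^2/(2\nu_g))$.

It follows that the root entry has variance $\nu_{\rm root}$. Given all entries other than the strict descendants of $g$, the children of $g$ are independent $\mathcal N(0,\nu_c)$ variables conditioned to sum to $y_g$. Their conditional means are $(\nu_c/\bar\nu_g)y_g$, and their conditional covariances are $\nu_c\mathbf 1\{c=c'\}-\nu_c\nu_{c'}/\bar\nu_g$.

Define a vector $\alpha_z$, supported on the subtree of $z$, by $\alpha_z(z)=1$ and $\alpha_z(c)=\alpha_z(g)\nu_c/\bar\nu_g$ whenever $c$ is a child of a node $g$ in that subtree. Let $\alpha_z'$ be $\alpha_z$ with its $z$th entry set to zero. Adding the independent contributions of the root and of each set of siblings gives
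$$\Gamma_U=\sum_z\nu_z\alpha_z\alpha_z^\top-\sum_{z\text{ not a leaf}}\bar\nu_z\,\alpha'_z\alpha_z'^\top .$$

Keep a copy of the running sums $Q(U,\cdot,\cdot)$ for each rank-one term, weighting geography $g$ by the $g$th entry of that term's vector. Only terms indexed by $g$ or its ancestors involve $g$, so updates and queries still cost $O(1)$. Bounded depth and the assumption on leaves imply that there are $O(n)$ pairs $(g,U)$. Hence preparation also costs $O(n)$. ∎

### A Substitution Lemma

Suppose that a linear system with matrix $T$ is obtained from one with matrix $C$ by adding unknowns, rewriting the equations, and appending new equations. We say that $T$ *simulates $C$ with loss $\Lambda$* if

- every $y$ extends to a vector $\xi$ with $T\xi=(Cy,0)$ and $\|\xi\|\le\Lambda\|y\|$, and
- every extension $\xi$ of any $y$ satisfies $\|Cy-c\|\le\Lambda\|T\xi-(c,0)\|$ for all $c$.

Simulations compose, and their losses multiply.

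**Lemma 9.** *Enlarge each unknown $y_j$ to a group of at most $\sigma$ unknowns, tied together by at most $\sigma$ homogeneous link equations. Suppose that the members $u$ of the group have multipliers $|\mu_u|\le1$, with $\mu_{y_j}=1$, such that:*

1. *The values $u=\mu_uy_j$ satisfy the links. For arbitrary values, $|u-\mu_uy_j|$ is at most the sum of the absolute residuals of the group's links.*
2. *Each term $C_{ij}y_j$ is replaced by a sum $\sum\pm u$ of members of group $j$, where $\sum\pm\mu_u=C_{ij}$. Each rewritten equation receives at most $\sigma$ terms, and each group supplies at most $\sigma$ terms.*

*Then the new system simulates $C$ with loss $1+\sigma^{3/2}$.*

*Proof.* The extension $u=\mu_uy_j$ has norm at most $\sqrt\sigma\|y\|$. For an arbitrary extension, let $r_j$ be the Euclidean norm of the link residuals of group $j$. Each term from that group differs from its intended value by at most $\sqrt\sigma\,r_j$. By Cauchy–Schwarz, the vector of rewritten left-hand sides is within $\sigma^{3/2}(\sum_jr_j^2)^{1/2}$ of $Cy$. The triangle inequality finishes the proof. ∎

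### Proof of Theorem 7

A *line in direction $j$* is a set of $I$ cells of the detailed table that agree outside coordinate $j$. Its sum is one count of a $(k-1)$-way margin. We will represent unknowns by cells and equations by lines.

**Step 1: Rounding.** Truncate the entries of $C$ to $t_0=\lceil\log_2(8D\gamma)\rceil$ binary places, obtaining $C'$. Then $\|C-C'\|\le D2^{-t_0}\le1/(8\gamma)$, so $\|C'^{-1}\|\le8\gamma/7$. If
$$\|C'y-c\|\le\|c\|/4,\tag{5}$$
then $\|y\|\le\frac{10}7\gamma\|c\|$, and hence $\|Cy-c\|\le\|c\|/2$. Repeating on the residual reaches accuracy $\epsilon$ in $\lceil\log_2(1/\epsilon)\rceil$ rounds. It therefore suffices to achieve (5) with one call.

**Step 2: Simplifying the equations.** Apply Lemma 9 three times, starting from $C'$.

(a) Give each unknown $y_j=h_0$ the links $h_{t-1}-h_t-h_t'=0$ and $h_t-h_t'=0$, for $1\le t\le t_0$. Both $h_t$ and $h'_t$ have multiplier $2^{-t}$. If these two links have residuals $r$ and $r'$, then $h_t$ and $h_t'$ equal $(h_{t-1}-r\pm r')/2$, which verifies condition 1 by induction. Binary expansion now makes every nonzero coefficient $\pm1$.

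(b) Give each occurrence of an unknown its own copy, and link consecutive copies by equations $u-u'=0$. Each unknown now appears in at most three equations. Call the unknowns and equations present at this point *original*.

(c) For each occurrence of $\pm u_0$ in an original equation $e$, introduce a *chain* of unknowns $u_1,\dots,u_L$ and equations $e_t:\ u_{t-1}+u_t=0$. Replace the occurrence by $+u_L$, choosing $L\in\{4k+5,4k+6\}$ so that $(-1)^L$ is the required sign.

The resulting matrix $T$ has entries in $\{0,1\}$. Each application has $\sigma=(D\log_2\gamma)^{O(1)}$, so $T$ simulates $C'$ with a loss of the same form.

**Step 3: Assigning directions.** Give every original equation direction $1$. Along a chain, give $e,e_L,e_{L-1},\dots,e_3$ the directions $1,2,\dots,k,1,2,\dots$ in turn. Give distinct directions to the at most three equations $e_1$ that contain a common original unknown. Finally, give each $e_2$ a direction different from those of $e_1$ and $e_3$. These choices are possible because $k\ge3$.

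The equations containing any one unknown now have distinct directions. For each direction missing at an unknown, add a *dummy* equation of that direction, containing only that unknown. Dummy equations will not be enforced. Each unknown now belongs to exactly one equation of each direction.

Form the bipartite incidence graph of unknowns and equations. An *$i$-piece* is a connected component of the graph left after deleting all equations of direction $i$. Every chain uses all directions, so a piece contains at most one original vertex. Apart from dummies, it therefore lies within a single chain or within the chains at that vertex.

Choose $\Lambda=(D\log_2\gamma)^{O(1)}$ so that the simulation loss and the size of every piece are at most $\Lambda$, and the graph has at most $\Lambda N$ vertices.

*Claim. Two distinct equations of direction $j$ lie in different $i$-pieces for some $i\ne j$.*

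Suppose otherwise. For each $i\ne j$, join the two equations by a simple path inside their common $i$-piece. Any $k+2$ consecutive equations of a chain use all directions, and the path passes through at most one original vertex. So each path contains at most $2(k+1)$ chain equations.

If two of these paths differed, their union would contain a cycle. Every cycle contains an entire chain, and thus at least $4k+5$ chain equations, which is impossible. Hence all the paths coincide, and every equation on the common path has direction $j$. But its first two equations share an unknown and so have different directions. This proves the claim.

**Step 4: Placing the system in a table.** For each $i$, give every $i$-piece an independent uniform label in $\{1,\dots,I\}$. Map an unknown to the cell whose $i$th coordinate is the label of its $i$-piece. Map an equation of direction $j$ to the line in direction $j$ specified in the same way by its pieces for $i\ne j$. The cell of each unknown then lies on the lines of its $k$ equations.

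For each pair of distinct equations with the same direction, consider the bad event that they receive the same line. By the claim, its probability is at most $1/I$. If the two equations share no piece, its probability is $I^{-(k-1)}$. An equation shares a piece with at most $k\Lambda$ others, so the bad events involving it have total probability at most
$$\beta=\frac{k\Lambda}I+\frac{\Lambda N}{I^{k-1}}.$$

A bad event depends on at most $2k$ labels, and each label affects at most $\Lambda$ equations. Our assumption on $I$ gives $2k\Lambda\beta\le1/4$. The local lemma therefore eliminates all bad events after at most $4\Lambda N\beta\le N$ redraws in expectation. If we keep a list of the equations on each line, and a list of the lines holding more than one, each redraw costs $O(\Lambda)$. The total expected cost is $O(I^k)$.

Distinct equations now occupy distinct lines. A line contains the cell of an unknown only if it is the line of one of that unknown's equations. Distinct unknowns also occupy distinct cells: otherwise they would share all $k$ equations, but the graph has no 4-cycle. Call the cells of the unknowns *active*. There are at most $\Lambda N\le I^{k-1}$ of them.

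**Step 5: Choosing the variances.** Put $K=k2^{k+8}\Lambda^4\gamma^2$, and use uncorrelated noise with the following variances.

| Count | Variance |
|---|---|
| Active cell | $IK$ |
| Other cell of the detailed table | $1$ |
| Line of a dummy equation | $IK$ |
| Other line | $I$ |
| Count in a table on fewer than $k-1$ variables | $I^{k+1}K$ |

The detailed table has minimum variance $1$ and mean variance at most $1+I^{k-1}\cdot IK/I^k=1+K$. Within every other table, the variances differ by a factor of at most $K$. Hence $\kappa\le1+K$.

**Step 6: Solving the system.** Given $c$, set $\widetilde Y$ to $c_i$ on the line representing the $i$th equation of $C'y=c$, and to zero everywhere else. By the simulation, there is a vector $\xi^\circ$ with $T\xi^\circ=(c,0)$ and $\|\xi^\circ\|\le2\Lambda\gamma\|c\|$.

Consider the table with $\xi^\circ$ in the active cells and zero elsewhere. Its line sums agree with $\widetilde Y$ except on dummy lines, each of which holds one active cell. Each of its lower margins has squared norm at most $I^k\|\xi^\circ\|^2$. So each of the $2^k$ tables contributes at most $\|\xi^\circ\|^2/(IK)$ to its weighted squared distance from $\widetilde Y$. It follows that
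$$\|\widetilde Y-Y^\star\|^2_{\Sigma^{-1}}\le\frac{2^{k+2}\Lambda^2\gamma^2\|c\|^2}{IK}.\tag{6}$$

Let $\hat Y$ be the output of the solver, and let $\hat\xi$ list its active cells. Take an equation of $T$, with line $\ell$. By self-consistency, its residual at $\hat\xi$ equals $\hat Y_\ell-\widetilde Y_\ell$ minus the sum of $\hat Y$ over the inactive cells of $\ell$. The squared residual is therefore at most
$$2(\hat Y_\ell-\widetilde Y_\ell)^2+2I\sum_{v\in\ell,\ v\text{ inactive}}\hat Y_v^2.$$
Every cell lies on $k$ lines. Summing over the equations, and using the solver's guarantee and (6), gives
$$\|T\hat\xi-(c,0)\|^2\le2kI\,\|\widetilde Y-\hat Y\|^2_{\Sigma^{-1}}\le\frac{k2^{k+4}\Lambda^2\gamma^2}K\|c\|^2=\frac{\|c\|^2}{16\Lambda^2}.$$
Since $T$ simulates $C'$ with loss $\Lambda$, the $y$-coordinates of $\hat\xi$ satisfy (5). Writing $\widetilde Y$, reading $y$, and updating the residual take $O(I^k)$ operations. ∎

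### Proof of Corollary 8

The upper bound is Theorem 5 with $n=\Theta(I^k)$ and $p=\Theta(I^{k-1})$. For $b\le2$, the exponent is $k$, which is needed just to write the output.

Let $2<b\le2(k-1)$, and suppose that a solver runs in time $O(I^{k-1+b/2-\eta})$ for some $\eta>0$. Put $a=b/(2(k-1))$. Apply Theorem 7 with bounded $D$ and $\gamma=N^a$. Its bound on $\kappa$ does not depend on $I$, so we can choose $I=\widetilde O(N^{1/(k-1)})$ large enough that $\kappa\le I^b$. We then solve $Cy=c$ to relative residual $1/N$ in expected time
$$\widetilde O\big(N^{k/(k-1)}+N^{1+a-\eta/(k-1)}\big).$$
If the solver is randomized with constant success probability, we check the residual after each call and repeat unsuccessful calls. Since $b>2$ implies $k/(k-1)<1+a$, this contradicts (H).

For $b>2(k-1)$, the class of instances contains the class for $b=2(k-1)$, and the claimed exponent is the same. ∎

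## References

- N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020. arXiv:1711.08426.
- J. Awan, A. Edwards, P. Bartholomew, and A. Sillers. Best linear unbiased estimate from privatized contingency tables. arXiv:2409.04387, 2024.
- R. Cumings-Menon and P. Zhuravlev. Least squares estimation for hierarchical data. arXiv:2404.13164, 2024.
- J. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 2006.
- M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- B. Ding, M. Winslett, J. Han, and Z. Li. Differentially private data cubes: optimizing noise sources and consistency. *SIGMOD*, 2011.
- M. Ding, R. Kyng, M. Probst Gutenberg, and P. Zhang. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. arXiv:2202.05011, 2022.
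- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- R. Frostig, R. Ge, S. Kakade, and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Denoising the US Census: succinct block hierarchical regression. *Science*, 2026. arXiv:2603.10099.
- M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 2010.
- R. Kyng, D. Wang, and P. Zhang. Packing LPs are hard to solve accurately, assuming linear equations are hard. *SODA*, 2020.
- R. Kyng and P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.
- D. Leventhal and A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.
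- M. Li, G. Miller, and R. Peng. Iterative row sampling. *FOCS*, 2013.
- R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 2010.
- B. Mullins, M. Fuentes, Y. Xiao, D. Kifer, C. Musco, and D. Sheldon. Efficient and private marginal reconstruction with local non-negativity. arXiv:2410.01091, 2024.
- D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- L. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 1982.
- Y. Xiao, G. He, D. Zhang, and D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.
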